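# THE PARAMETRIC SIMPLEX METHOD FOR FIXED-RANK SADDLE FUNCTIONS UNDER GAUSSIAN PERTURBATION: THE NOISE EXPONENT AND HIGHER MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** A parametric simplex method reduces the minimization of a rank-$k$ saddle function on a polytope to one $(k-1)$-dimensional subproblem for each facet of a $k$-dimensional projection. We study the number $S$ of these facets when the projection is fixed and the $m$ normalized constraints in $n$ variables receive independent Gaussian noise of standard deviation $\sigma\le1$. For every fixed $k\ge2$, the mean of $S$ is at most $\mathrm{poly}(n,\log m)\,\sigma^{-(k-1)}$. Instances with $O(\log(1/\sigma))$ variables and constraints attain this bound up to powers of $\log(1/\sigma)$. In particular, the exponent of $1/\sigma$ in the smoothed shadow bound for a fixed plane, previously known to lie between $1/2$ and $3/2$, equals $1$. We also prove $(\mathbb E S^p)^{1/p}\le\mathrm{poly}(m,n)\,\sigma^{-(k-1)}$ for all fixed $k$ and $p$.

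## 1. Introduction

We study the number of steps taken by the parametric simplex approach to the problem

$$\text{minimize}\{\,g(Cx)\mid x\in D\,\},\qquad D=\{x\in\mathbb R^n\mid a_i^Tx\le b_i,\ i=1,\dots,m\}.\tag{1.1}$$

Here $2\le k\le n\le m$, the matrix $C\in\mathbb R^{k\times n}$ has rank $k$, and $g$ is continuous and quasiconcave in at least one direction. This class contains the saddle functions of rank $k$. The approach generates one subproblem for each facet of the *shadow* $CD=\{Cx\mid x\in D\}$. We write $S$ for the number of facets, with $S=0$ if $D$ is empty.

Kuno [15] developed the algorithm for $k=2$, where (1.1) is already NP-hard [16]. He observed on random instances that both the running time and its variance were small. He explained the mean by the sign-invariant model of Adler [1] and Haimovich [11]. Three questions follow. How large is $S$ near an arbitrary instance? Does it remain polynomial in higher rank? Can anything be proved beyond its mean?

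We answer them in the two usual models of smoothed analysis [19]. Let $\xi_1,\dots,\xi_m$ be independent standard normal vectors and let $\sigma>0$.

* **Model (G):** $(b_i,a_i)=(\bar b_i,\bar a_i)+\sigma\xi_i$, where $\|(\bar b_i,\bar a_i)\|\le1$.
* **Model (U):** $b_i=1$ and $a_i=\bar a_i+\sigma\xi_i$, where $\|\bar a_i\|\le1$.

The means and $C$ are arbitrary, but are fixed before the noise is drawn.

For $k=2$ and model (U), $\mathbb ES$ is the central quantity in the smoothed analysis of the simplex method. Apart from factors polynomial in the dimensions, it was bounded by $\sigma^{-6}$ in [19], by $\sigma^{-4}$ in [20] and by $\sigma^{-2}$ in [7, 8]. Huiberts, Lee and Zhang [12] obtained $\sigma^{-3/2}$ and a lower bound of order $\sigma^{-1/2}$ up to logarithms. Bach and Huiberts [4] reached $\sigma^{-1/2}$ for linear programming by choosing one direction of the plane at random (see also [2]). That choice is unavailable in (1.1), where the objective prescribes the plane.

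For $k\ge3$, Kelner and Nikolova [13] bounded shadows under a random rotation of the subspace, for integral polytopes with polynomially bounded coordinates. The question of higher moments of the pivot count was raised by Shamir [18]. Küfer [14] estimated the variance for certain rotation-invariant distributions, with $n$ fixed and $m\to\infty$. Moment bounds are also known for Pareto sets of perturbed discrete problems [17]. We know of no earlier polynomial bound in models (G) and (U), either for $k\ge3$ or for the variance.

Put

$$K=n^2\ln m\,\bigl(\sigma^{-1}+\sqrt{n\ln m}\bigr).\tag{1.2}$$

We prove the following in both models, with an absolute constant $\gamma$.

1. $\mathbb ES\le(\gamma nK)^{k-1}$ for every $k$, and $\mathbb ES\le\gamma K$ for $k=2$.
2. $(\mathbb ES^p)^{1/p}\le(\gamma p^2k^2m^{4(p-1)}nK)^{k-1}$ for every integer $p\ge1$.
3. For fixed $k$ and small $\sigma$, there are instances with $m,n=O(\log(1/\sigma))$ on which $S\ge\sigma^{-(k-1)}/\mathrm{polylog}(1/\sigma)$ with high probability.

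Thus $k-1$ is the least exponent of $1/\sigma$ in any bound that is polynomial in $m$ and $n$.

The idea of separating faces by the product of a multiplier and a slack comes from [4]. Our estimate for slacks follows the approach of [4, 12], and our packing lemma is a conic version of an argument of Dudley [9]. To reach higher moments, we show that a few small multipliers or slacks can create only polynomially many additional facets, while many of them rarely occur together.

Section 2 describes the decomposition for general $k$. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 applies the bounds to the running time for quadratic and linear programs.

## 2. Reduction to the Facets of the Shadow

Let $c_1,\dots,c_k$ be the rows of $C$, let $W$ be their span, and put $r=n-k+1$. In both models the following conditions hold with probability one, and we assume them throughout.

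(i) Any $n$ of the $a_i$ are linearly independent, and no point satisfies $n+1$ constraints with equality.

(ii) Any $n-k$ of the $a_i$, together with $c_1,\dots,c_k$, form a basis of $\mathbb R^n$.

For an index set $I$, let $F_I=\{x\in D\mid a_i^Tx=b_i,\ i\in I\}$. By (i), a nonempty $F_I$ has dimension $n-|I|$ and determines $I$. We call $I$ a *shadow set* if $|I|=r$, $F_I\ne\emptyset$, and there are multipliers $y_i$ satisfying

$$\sum_{i\in I}y_ia_i\in W,\qquad \sum_{i\in I}y_i=1,\qquad y_i>0\ \ (i\in I).\tag{2.1}$$

The multipliers are unique by (ii).

**Lemma 2.1.** *The map $I\mapsto CF_I$ is a bijection from the shadow sets to the facets of $CD$. Moreover, $F_I$ is the whole preimage of $CF_I$ in $D$, and $C$ is injective on $F_I$.*

*Proof:* We may assume $D\neq\emptyset$, so that $CD$ has dimension $k$. For a shadow set $I$, write $\sum y_ia_i=C^Tv$. Then $v\ne0$ by (i), and $F_I$ is the set of maximizers of $v^TCx$ on $D$. Hence $F_I$ is the preimage of a face of $CD$. By (ii), $C$ is injective on $F_I$, so this face has dimension $k-1$.

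Conversely, let $v$ be the outer normal of a facet. Linear programming duality gives $C^Tv=\sum_{i\in I}y_ia_i$ with all $y_i>0$, where $F_I$ is the preimage of the facet. Condition (ii) gives $|I|\ge r$, and $n-|I|=\dim F_I\ge k-1$ gives $|I|\le r$. After normalizing $y$, we obtain (2.1). □

In the rest of this section, $D$ is nonempty and bounded, and $g$ is quasiconcave on every line parallel to some fixed nonzero vector.

**Theorem 2.2.** *Problem (1.1) has a global minimizer in $F_I$ for some shadow set $I$.*

*Proof:* Take the line of that direction through a minimizer of $g$ on $CD$. It meets $CD$ in a segment, and by quasiconcavity one endpoint is also a minimizer. This endpoint lies in a facet, so Lemma 2.1 applies. □

The shadow sets can be listed by a graph search of the kind used in multiparametric programming [10]. For $k=2$, the resulting subproblems are those of [15].

**Algorithm MPSM.**

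*Step 1.* Find a vertex of $D$ minimizing $c_1^Tx$ and place it in a queue.

*Step 2.* While the queue is nonempty, remove a vertex $x$ and do the following.

1° Test (2.1) for each $r$-subset $I$ of the constraints tight at $x$. Record the sets that pass.

2° If some set passes, compute the $n$ neighbors of $x$ by pivoting. Queue those not met before.

*Step 3.* Minimize $g(Cx)$ on $F_I$ for each recorded $I$, and return the best point. □

**Lemma 2.3.** *Step 2 records exactly the shadow sets, using $m^{O(k)}S$ arithmetic operations and comparisons.*

*Proof:* Let $U$ be the union of the faces $F_I$ over all shadow sets. By Lemma 2.1, $C$ maps $U$ homeomorphically onto the boundary of $CD$, which is connected because $k\ge2$. Hence the vertices and edges of $D$ in $U$ form a connected graph, and this graph contains the initial vertex. A set passes in 1° exactly when it is a shadow set with $x\in F_I$, so the search finds all of them.

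Each $F_I$ has at most $m^{k-1}$ vertices. Thus at most $(n+1)m^{k-1}S$ vertices are processed, each at cost $m^{O(k)}$. □

## 3. Upper Bounds on the Number of Subproblems

In this section $D$ may be empty or unbounded. Fix an integer $j\ge1$ and a real number $t\ge1$, and put $R=4\sqrt{jn\ln m}$. Until Section 3.3 we assume $\sigma\le1/R$. Define

$$\delta=\frac{\sigma}{131\,n^2Rt},\qquad \epsilon=\frac{\sigma}{27R^3t}.\tag{3.1}$$

Write $\alpha_i=(b_i,-a_i)\in\mathbb R^{n+1}$. Row $i$ is *tame* if $\|\alpha_i-\mathbb E\alpha_i\|\le\sigma R$. A tame row satisfies $\|a_i\|\le2$ and $\|\alpha_i\|\le3$.

For a shadow set $I$ with multipliers $y$, let $x_I$ be the point of $F_I$ nearest the origin, and set

$$z_I=\frac{(1,x_I)}{\|(1,x_I)\|},\qquad w_I=\sum_{i\in I}y_i\alpha_i\in\mathbb R\times W.$$

The number $\alpha_i^Tz_I$ is the normalized slack of constraint $i$ at $x_I$. Therefore

$$w_I^Tz_I=0,\qquad w_{I'}^Tz_I\ge0\quad\text{for all shadow sets }I,I'.\tag{3.2}$$

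We call a shadow set $I$ *regular* if

(a) all rows in $I$ are tame,

(b) fewer than $j$ of its multipliers are smaller than $\delta$, and

(c) fewer than $j$ rows satisfy $0<\alpha_i^Tz_I<\epsilon$.

### 3.1. A deterministic bound for regular sets

**Lemma 3.1.** *Let $0<h\le1$, and let $u_s,v_s$ $(s=1,\dots,N)$ be unit vectors in $\mathbb R^{k+1}$. Suppose that $u_s^Tv_s=0$ and $u_s^Tv_{s'}\ge0$ for all $s,s'$, and that $u_s^Tv_{s'}\ge h^2$ for $s<s'$. Then $N\le7^{k+1}h^{-(k-1)}$.*

*Proof:* Consider the points $\lambda u_s-\mu v_s$ with $\lambda,\mu\in\{1,1+h,1+2h,\dots\}\cap[1,2]$. There are at least $Nh^{-2}$ of them, and their norms are at most $2\sqrt2$. Two points with the same $s$ are at distance at least $h$. For $s\ne s'$, the squared distance is at least

$$-2(\lambda u_s-\lambda'u_{s'})^T(\mu v_s-\mu'v_{s'})=2\lambda\mu'\,u_s^Tv_{s'}+2\lambda'\mu\,u_{s'}^Tv_s\ge2h^2.$$

The open balls of radius $h/2$ around the points are therefore disjoint. Comparing volumes gives $Nh^{-2}\le(1+4\sqrt2/h)^{k+1}\le(7/h)^{k+1}$. □

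**Lemma 3.2.** *The number of regular shadow sets is at most*

$$7^{k+1}\Bigl(\frac3{\delta\epsilon}\Bigr)^{(k-1)/2}M,\qquad M=n^{k-1}m^{4(j-1)}.$$

*If $k=2$ and $j=1$, we may take $M=2$.*

*Proof:* Select a regular set $I$ and delete all regular sets $I'$ with $w_{I'}^Tz_I<\delta\epsilon$. This deletes $I$ itself. Repeat with the remaining sets until none is left, and let $I_1,\dots,I_N$ be the selected sets.

Let $u_s$ be the orthogonal projection of $z_{I_s}$ onto $\mathbb R\times W$, and let $v_s=w_{I_s}$. These vectors are nonzero, and their norms are at most $1$ and $3$ respectively. By (3.2) and the selection rule, their normalizations satisfy Lemma 3.1 with $h^2=\delta\epsilon/3$.

It remains to show that selecting $I$ deletes at most $M$ sets. Let $I'$ be deleted, with multipliers $y'$. All terms of $\sum_{i\in I'}y'_i\,\alpha_i^Tz_I<\delta\epsilon$ are nonnegative. Thus every $i\in I'$ has $y_i'<\delta$ or $\alpha_i^Tz_I<\epsilon$.

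Fix a set $B$ of $n$ indices containing all constraints tight at $x_I$. By (b) for $I'$ and (c) for $I$, at most $2(j-1)$ elements of $I'$ lie outside $B$. So $I'$ is obtained from an $r$-subset of $B$ by $2(j-1)$ exchanges of one element, some of which may be void. There are $\binom n{k-1}\le n^{k-1}$ such subsets and at most $m^2$ choices for each exchange.

If $j=1$, all constraints in $I'$ are tight at $x_I$, so the facet $CF_{I'}$ contains $Cx_I$. For $k=2$, a point lies in at most two facets. □

### 3.2. The expected number of irregular sets

**Lemma 3.3.** *The expected number of shadow sets that satisfy (a) and violate (b) is at most $2t^{-j}\,\mathbb ES$.*

*Proof:* We may assume $j\le r$. Fix an $r$-set $I$ and a $j$-subset $J\subset I$. Let $\mathcal E$ be the event that $I$ is a shadow set, its rows are tame, and $y_i<\delta$ for all $i\in J$. On $\mathcal E$ we have

$$Y:=\sum_{l\in I\setminus J}y_l\ge1-n\delta\ge\tfrac12.$$

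Let $\tau\in\mathbb R^J$ have entries in $4\delta\mathbb Z\cap[0,\sigma/(12jnR)]$. By (3.1), the number of such vectors is at least

$$\Bigl(\frac{\sigma}{48jnR\delta}\Bigr)^j\ge\Bigl(\frac{ent}{j}\Bigr)^j.\tag{3.3}$$

Write $|\tau|=\sum_{i\in J}\tau_i$, so that $|\tau|\le\sigma/(12nR)\le1$. Define a map $\Psi_\tau$ on the data by

$$\alpha_l'=\alpha_l+\sum_{i\in J}\tau_i(\alpha_l-\alpha_i)\qquad(l\in I\setminus J),$$

leaving all other rows unchanged. In model (U), this map preserves $b_l=1$.

First, $I$ remains a shadow set on $\Psi_\tau(\mathcal E)$. The equations indexed by $I$ undergo an invertible row operation, so $F_I$ is unchanged. The vector $w_I$ is a combination of the new rows with coefficients

$$y_l'=\frac{y_l}{1+|\tau|}\quad(l\in I\setminus J),\qquad y_i'=y_i+\frac{\tau_iY}{1+|\tau|}\quad(i\in J).$$

These are positive and sum to one. They are the unique multipliers for the new rows, since the row operation is invertible.

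Second, the images $\Psi_\tau(\mathcal E)$ are pairwise disjoint. Indeed, for $i\in J$,

$$\frac{y_i'}{\sum_{l\in I\setminus J}y_l'}=\tau_i+(1+|\tau|)\frac{y_i}{Y}\in[\tau_i,\tau_i+4\delta),$$

so the new data determine $\tau$.

Third, $\Pr(\Psi_\tau(\mathcal E))\ge\Pr(\mathcal E)/2$. On the random coordinates, $\Psi_\tau$ is linear, and its determinant is a power of $1+|\tau|$, hence at least one. On $\mathcal E$, each altered row is tame and moves by at most $6|\tau|\le\sigma/(2nR)$. The logarithm of the Gaussian density therefore decreases by at most

$$n\Bigl(\frac1{2n}+\frac1{8n^2R^2}\Bigr)<\ln2.$$

These three facts and (3.3) give

$$\Pr(\mathcal E)\le2\Bigl(\frac j{ent}\Bigr)^j\Pr(I\text{ is a shadow set}).$$

Sum over the at most $(en/j)^j$ choices of $J$, and then over $I$. □

**Lemma 3.4.** *The expected number of shadow sets that satisfy (a) and violate (c) is at most $t^{-j}\,\mathbb ES+m^ne^{-R^2/2}$.*

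*Proof:* Fix $I\subset T$ with $|I|=r$ and $|T|\le n$. There are at most $m^n$ such pairs. Let $\mathcal E_{I,T}$ be the event that $I$ is a shadow set with tame rows and that $T$ is the set of constraints tight at $x_I$.

Condition on the rows in $T$. For $\mathcal E_{I,T}$ to occur, (2.1) and (a) must hold, and the system

$$a_i^Tx=b_i\ \ (i\in I),\qquad a_i^Tx\le b_i\ \ (i\in T\setminus I)$$

must have a minimum-norm solution $x$ at which all of $T$ is tight. These requirements depend only on the rows in $T$. Suppose they hold, and put $z=(1,x)/\|(1,x)\|$. By convexity, $\mathcal E_{I,T}$ then occurs exactly when $\alpha_i^Tz>0$ for every $i\notin T$, and in that case $z=z_I$.

The slacks $\alpha_i^Tz$ $(i\notin T)$ are independent normal variables with a common standard deviation $\sigma'$. In model (G), $\sigma'=\sigma$. In model (U), a tame tight row gives $1=a_i^Tx\le2\|x\|$, so $\sigma'=\sigma\|x\|/\|(1,x)\|\ge\sigma/3$. In either case,

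$$h:=\epsilon/\sigma'\le1/(9R^3t)\le1/R.$$

Let $\sigma'\mu_i$ be the mean of slack $i$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Slack $i$ is positive with probability $\pi_i=\Phi(\mu_i)$. It lies in $(0,\epsilon)$ with probability $\rho_i=\Phi(\mu_i)-\Phi(\mu_i-h)$.

If $\prod\pi_i<e^{-R^2/2}$, then $\mathcal E_{I,T}$ has conditional probability below $e^{-R^2/2}$. This case accounts for the second term in the lemma. Otherwise,

$$\sum_{i\notin T}\ln(1/\pi_i)\le R^2/2,$$

and in particular every $\mu_i\ge-R$. If $|\mu_i|\le R$, then $\rho_i\le eh\,\phi(\mu_i)$, and the usual bound on Mills' ratio gives

$$\phi(\mu_i)\le(1+|\mu_i|)\min\{\pi_i,1-\pi_i\}\le4R\,\pi_i\ln(1/\pi_i).$$

If $\mu_i>R$, then $\pi_i\ge1/2$ and $\rho_i\le eh\,\phi(R)$, so $\rho_i/\pi_i\le3h/m$. Altogether,

$$\sum_{i\notin T}\rho_i/\pi_i\le(2eR^3+3)h\le9R^3h\le1/t.$$

Conditioned on all being positive, the slacks are still independent. The probability that at least $j$ of them lie in $(0,\epsilon)$ is then at most $(\sum\rho_i/\pi_i)^j\le t^{-j}$. Since $\sum_{I,T}\Pr(\mathcal E_{I,T})\le\mathbb ES$, the lemma follows. □

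### 3.3. Mean, moments and tail

**Theorem 3.5.** *There is an absolute constant $\gamma$ such that the following hold in models (G) and (U), for every $\sigma>0$, every $2\le k\le n\le m$ and every fixed $C$ of rank $k$, with $K$ as in (1.2).*

*(i) $\mathbb ES\le(\gamma nK)^{k-1}$. If $k=2$, then $\mathbb ES\le\gamma K$.*

*(ii) For every integer $p\ge1$,*

$$(\mathbb ES^p)^{1/p}\le\bigl(\gamma p^2k^2m^{4(p-1)}nK\bigr)^{k-1}.$$

*(iii) For every integer $j\ge1$,*

$$\Pr\bigl(S\ge(\gamma m^{6j}nK)^{k-1}\bigr)\le m^{-j^2}.$$

*Proof:* Fix $j$ and $t$. Multiplying all $\alpha_i$ in model (G), or all $a_i$ in model (U), by a factor in $(0,1]$ preserves $S$ and the bound on the means. We may therefore apply the lemmas with $\sigma_0=\min\{\sigma,1/R\}$ in place of $\sigma$. Since $1/\sigma_0\le4\sqrt j\,(\sigma^{-1}+\sqrt{n\ln m})$, we have

$$\Bigl(\frac3{\delta\epsilon}\Bigr)^{1/2}\le\frac{104\,nR^2t}{\sigma_0}\le6656\,j^2tK.$$

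Put $\Lambda=343\cdot6656\,nK$. By Lemma 3.2, the number of regular sets is at most

$$N(j,t)=m^{4(j-1)}(j^2t\Lambda)^{k-1}.$$

Because $\mathbb Ee^{\|\xi_i\|^2/4}\le2^{(n+1)/2}$, a row fails to be tame with probability at most $2^{(n+1)/2}e^{-R^2/4}$. The expected number of $r$-sets violating (a) is thus at most $m^{2n}e^{-R^2/4}$. We also have $m^{2n}e^{-R^2/4}+m^ne^{-R^2/2}\le m^{-jn}$. Lemmas 3.3 and 3.4 now yield

$$\mathbb E\max\{S-N(j,t),0\}\le3t^{-j}\,\mathbb ES+m^{-jn}.\tag{3.4}$$

Take $j=1$ and $t=6$. Since $S\le m^n$, its mean is finite, and (3.4) gives $\mathbb ES\le3(6\Lambda)^{k-1}$. For $k=2$, taking $M=2$ in Lemma 3.2 removes the factor $n$. This proves (i).

We next claim that, for all $j\ge1$ and $t\ge1$,

$$\Pr\bigl(S\ge2N(j,t)\bigr)\le10\cdot6^{k-1}\,t^{-(j+k-1)}.\tag{3.5}$$

If $t>m^n$, the event is empty. Otherwise $m^{-jn}\le t^{-j}$, so the right side of (3.4) is at most $10(6\Lambda)^{k-1}t^{-j}$. Markov's inequality and $N(j,t)\ge(t\Lambda)^{k-1}$ give (3.5).

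For (ii), put $q=p(k-1)$ and $j=q-k+2\le pk$, and let $X=(S/(2N(j,1)))^{1/(k-1)}$. By (3.5), $\Pr(X\ge t)\le10\cdot6^{k-1}t^{-q-1}$ for $t\ge1$. Hence

$$\mathbb EX^q\le1+\int_1^\infty qt^{q-1}\Pr(X\ge t)\,dt\le1+10\cdot6^{k-1}q\le132^q.$$

Thus $(\mathbb ES^p)^{1/p}\le2\cdot132^{k-1}N(j,1)$. As $j-1=(p-1)(k-1)$, this is (ii).

For (iii), take $t=60m^j$. The right side of (3.5) is at most $m^{-j^2}$, and $2N(j,t)\le(120\,m^{6j}\Lambda)^{k-1}$. □

## 4. Instances Attaining the Exponent

We use repeated folding, as in the approximation of a disc in [5] and the sawtooth approximation of a parabola in [21]. Related polytopes appear in [3, 12]. A polygon with $N$ edges approximating a parabola has features of depth only $N^{-2}$, which suggests that noise of that size would destroy them. We show that suitable multipliers and slacks are all at least of order $N^{-1}$, so the edges survive noise of nearly that size.

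Let $\ell\ge1$, $n=(k-1)(\ell+1)$ and $m=(k-1)(2\ell+1)$. The variables are $x_{\nu,h}$, for $\nu=1,\dots,k-1$ and $h=0,\dots,\ell$. For each $\nu$, impose

$$\pm(x_{\nu,h-1}-2^{-h})\le x_{\nu,h}\quad(h=1,\dots,\ell),\qquad x_{\nu,\ell}\le3\ell+2.\tag{4.1}$$

The rows of $C$ are given by

$$c_\nu^Tx=x_{\nu,0}\quad(\nu<k),\qquad c_k^Tx=\sum_{\nu=1}^{k-1}\sum_{h=1}^{\ell}2^{-h-1}x_{\nu,h}.$$

**Lemma 4.1.** *Change every coefficient of (4.1), including the zero coefficients, and every right-hand side by at most $\omega=2^{-\ell}/(16n^2)$. The resulting polyhedron is bounded and has at least $2^{\ell(k-1)}$ shadow sets.*

*Proof:* Choose a sign $s_{\nu,h}$ for each $\nu$ and each $h\ge1$. This selects a set $I$ of $(k-1)\ell=r$ constraints. We show that every such $I$ is a shadow set.

For the unperturbed system, define

$$x_{\nu,\ell}=2^{-\ell-1},\qquad x_{\nu,h-1}=2^{-h}+s_{\nu,h}x_{\nu,h}.\tag{4.2}$$

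Downward induction gives $2^{-\ell-1}\le x_{\nu,h}\le2^{-h}-2^{-\ell-1}$. The constraints in $I$ are tight at $x$. A constraint of the opposite sign has slack $2x_{\nu,h}\ge2^{-\ell}$, and the last constraint in (4.1) has slack at least one.

Let $H$ be the square matrix formed by the rows in $I$ and the columns with $h\ge1$. Row $(\nu,h)$ of the system is $s_{\nu,h}e_{\nu,h-1}-e_{\nu,h}$. Put $y_{\nu,h}=x_{\nu,h}$ for $h\ge1$. By (4.2),

$$(H^Ty)_{\nu,h}=-2^{-h-1}.\tag{4.3}$$

The matrix $H$ is bidiagonal, and its inverse has entries in $\{0,\pm1\}$. Denote the perturbed matrix by $\widetilde H$. Since $n^2\omega\le1/2$, both $\widetilde H^{-1}$ and its transpose have $\ell_\infty$ operator norm at most $2n$.

Keep the coordinates $x_{\nu,0}$ fixed and solve the perturbed equations in $I$ for the others. The residual at $x$ is at most $2n\omega$, so the solution satisfies $\|\tilde x-x\|_\infty\le4n^2\omega$. Each perturbed coefficient row has $\ell_1$ norm at most $3$. Every slack therefore changes by at most $2n\omega+12n^2\omega<2^{-\ell}$, and $\tilde x$ is feasible.

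Likewise, the solution of $\widetilde H^T\tilde y=H^Ty$ satisfies $\|\tilde y-y\|_\infty\le2n^2\omega<2^{-\ell-1}$, so $\tilde y>0$. By (4.3), the corresponding combination of perturbed rows equals $-c_k$ plus a combination of $c_1,\dots,c_{k-1}$. After normalization, (2.1) holds.

Finally, let $d$ be a recession direction and put $\eta=n\omega\|d\|_\infty$. Then $d_{\nu,\ell}\le\eta$ and $|d_{\nu,h-1}|\le d_{\nu,h}+\eta$. It follows that $\|d\|_\infty\le(\ell+1)\eta\le n^2\omega\|d\|_\infty$, so $d=0$. □

**Theorem 4.2.** *Let $k\ge2$, and let $\sigma$ be sufficiently small in terms of $k$. In each of models (G) and (U), there is an instance with $n=\Theta(k\log(1/\sigma))$ and $m\le2n$ such that, with probability at least $1-e^{-n}$, $D$ is a polytope and*

$$S\ge\Bigl(\frac1{2304\,\sigma\,(k\log_2(1/\sigma))^6}\Bigr)^{k-1}.$$

*Proof:* For model (G), divide every constraint of (4.1) by $6\ell$. The rows, including their right-hand sides, then have norm at most one.

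For model (U), move the origin to the point $x^\circ_{\nu,h}=3h$. Every slack at $x^\circ$ lies in $[2,6\ell]$. Dividing each constraint by this slack gives $b_i=1$ and $\|\bar a_i\|\le1$.

Translations and positive row scalings preserve shadow sets. With probability at least $1-2n(n+1)e^{-8n}\ge1-e^{-n}$, all entries of the $\xi_i$ have absolute value at most $4\sqrt n$. After undoing the normalization, each coefficient and right-hand side of (4.1) has changed by at most

$$6\ell\cdot3\ell n\cdot4\sqrt n\,\sigma\le72n^4\sigma.$$

Lemma 4.1 therefore applies if $1152\,n^6\,2^\ell\sigma\le1$. Choose the largest such $\ell$. For small $\sigma$ we have $\ell=\Theta(\log(1/\sigma))$ and $\ell+2\le\log_2(1/\sigma)$. Maximality gives $2^{\ell}>1/(2304\,\sigma(k\log_2(1/\sigma))^6)$, as required. □

The construction also limits any improvement of Theorem 3.5 (iii). Take $k=2$, $m=2n-1$ and standard normal data in model (G). All entries lie within $\omega$ of those of (4.1) with probability at least $e^{-O(n^3)}$. Combining this with (iii), we obtain, for large $n$,

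$$e^{-O(n^3)}\le\Pr(S\ge2^{n-1})\le e^{-\Omega(n^2/\log n)}.$$

Hence no general tail bound of the form $\Pr(S\ge s)\le2\exp(-(s/\mathrm{poly}(m,1/\sigma))^{\theta})$ can hold with a fixed $\theta>0$.

## 5. Running Time for Linear and Quadratic Objectives

In this section we count operations on real numbers. Algorithm MPSM presupposes a nonempty polytope, so we define all counts to be zero when $D$ is empty or unbounded.

We begin with Step 1, for which we use Borgwardt's dimension-by-dimension simplex method [6].

**Theorem 5.1.** *In model (U), let $c\ne0$ be fixed, and let $Z_1$ be the number of pivots this method uses to minimize $c^Tx$ on $D$. For every integer $p\ge1$,*

$$(\mathbb EZ_1^p)^{1/p}=O\bigl(p^2m^{4(p-1)}n^2K\bigr).$$

*Proof:* Order the variables so that the first entry of $c$ is nonzero. Let $D_d$ be the section of $D$ in which all variables after the first $d$ vanish. It contains the origin and follows model (U) in dimension $d$. One ratio test solves the problem on $D_1$.

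For $d\ge2$, let $S_d$ be the number of edges of the shadow of $D_d$ under $x\mapsto(c^Tx,x_d)$. An optimal vertex of $D_{d-1}$ maps to the boundary of this shadow. By Lemma 2.1, its $d-1$ tight constraints form a shadow set for $D_d$. Following the corresponding edges around the shadow leads to an optimal vertex of $D_d$ in at most $S_d$ pivots.

Thus $Z_1\le1+\sum_{d=2}^nS_d$. Each of these projections is fixed in advance, so Theorem 3.5 (ii) and Minkowski's inequality complete the proof. □

**Theorem 5.2.** *Fix $k\ge2$ and an integer $p\ge1$, and let $\sigma\le1$. Let $C$ be fixed, and let $g$ be any nonconvex quadratic function, possibly chosen after the noise. In both models, Steps 2 and 3 of MPSM find an exact global minimizer of (1.1) with a number $Z$ of arithmetic operations and comparisons satisfying*

$$(\mathbb EZ^p)^{1/p}\le\mathrm{poly}(m)\,\sigma^{-(k-1)}.$$

*The degree of the polynomial depends on $k$ and $p$. In model (U), the same bound holds with Step 1 included.*

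*Proof:* A nonconvex quadratic is concave in some direction, so Theorem 2.2 applies. Put $f(x)=g(Cx)$, and consider a face $F$ of $F_I$ of least dimension that contains a minimizer of $f$ on $F_I$. That minimizer is in the relative interior of $F$, so it is stationary on the affine hull of $F$.

It is the only stationary point there. Otherwise $f$ would be constant on the line through two such points, and this line would reach a smaller face.

Step 3 can therefore examine every index set $T\supset I$ with $|T|\le n$, compute the stationary point on the corresponding affine space when it is unique, and keep the best feasible point. This costs $m^{O(k)}$ operations for each $I$. By Lemma 2.3, $Z\le m^{O(k)}S$. Since $S$ does not depend on $g$, Theorems 3.5 and 5.1 give the assertions. □

For a general $g$, our results bound the number of $(k-1)$-dimensional subproblems, but not the cost of solving each one. We do not claim that the powers of $m$ and $n$ are optimal. In particular, it remains open whether the power of $m$ in Theorem 3.5 (ii) can be made independent of $p$.
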